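# On the Location of Distilled Sets: When Pure Noise Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

A distilled set has inputs and labels. We ask whether the inputs need to be anywhere near the data. For kernel ridge regression (KRR) with a large class of finitely smooth shift-invariant kernels, we show that they do not. Inputs drawn from almost any noise distribution, even one confined to a tiny ball far from the data, can be labeled so that KRR on them reproduces the full solution with squared error $\lambda$. For well-spread data this takes $O(d_\lambda)$ inputs, where $\lambda$ is the regularization parameter and $d_\lambda$ is the number of effective degrees of freedom. That order is optimal for inputs chosen before the labels are seen. For Matérn kernels of smoothness $\nu$ in $\mathbb R^d$, the phenomenon occurs exactly when $\nu+d/2$ is not an integer. In particular, noise suffices for the Laplace kernel in even dimensions and fails in odd dimensions. The price is exponentially large labels, and we determine the exponent.

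## 1 Introduction

Dataset distillation replaces a training set by a few synthetic examples that yield nearly the same predictor. Maalouf, Tukan, Loo, Hasani, Lechner and Rus [MTL+23] studied it for KRR with shift-invariant kernels. They gave distilled sets of size of order $d_\lambda\log d_\lambda$ with error $O(\lambda)$. Their proof has an unusual feature: it starts from an *arbitrary* set of inputs and solves only for labels and coefficients.

Taken literally, this would mean that location is irrelevant, and that a cloud of noise far from the data is as good as a carefully chosen coreset. Counting equations and unknowns cannot establish this, because the fitted function may have an enormous norm. We ask when it is true, and find that the answer depends on the singularity of the kernel at the origin.

**For nonlocal kernels, noise gives distilled sets of optimal size.** Theorem 5 shows that $O(d_\lambda)$ independent noise points suffice for error $\lambda$. There is no logarithmic factor, and the predictor is the actual KRR solution on the distilled set. The same points serve all admissible datasets and labels, and their number adapts to the intrinsic dimension of the data.

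**For local kernels, inputs outside the data domain fail.** If the kernel is Matérn and $\nu+d/2$ is an integer, the test error stays above a constant however many such inputs are used. Even fitting the $n$ training points takes $\Omega(n/\log^d n)$ inputs when labels as large as $e^n$ are allowed; see Theorem 9.

## 2 Related work

**Coresets and landmarks.** Nyström methods reach error $O(\lambda)$ with about $d_\lambda$ landmarks sampled from the data, up to logarithms [AM15, RCR15]. For finitely smooth kernels, scattered data approximation gives optimal rates when the centers fill the domain [Wen05]. These analyses project onto the span of the landmarks in the kernel's Hilbert space. That cannot work here, since a bump supported away from the landmarks projects to zero. Analytic kernels such as the Gaussian have no such bumps, and prediction from distant points is known to be possible for them [VB10].

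**Dataset distillation.** Learning only the labels was proposed in [BYH20] and, for KRR, as Label Solve in [NCL21]. Chen, Huang and Weng [CHW24] give exact distillation results for KRR, with sizes that depend on the feature map and its dimension. We know of no earlier size bound for finitely smooth kernels with inputs separated from the data.

**From distillation to Runge approximation.** It is known that nonlocal equations can approximate arbitrary functions using exterior sources, while local equations cannot [DSV17, GSU20]. This is the qualitative mechanism behind our dichotomy. For the fractional Laplacian, Rüland and Salo bound the *norm* of the source by $\exp(C\varepsilon^{-\mu})$ for some $\mu$ [RS20], and show that exponential cost is necessary [RS18]. García-Ferrero and Rüland [GR20] treat further operators, including one-dimensional ones with a linear exponent. These works do not address the *number* of point sources, which is our subject.

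**Goal.** We determine how many inputs a distilled set needs when they are random and lie away from the data.

## 3 Background

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|f\|_\mu$ for the $L^2(\mu)$ norm, and $\|f\|_\Omega=\sup_\Omega|f|$. A dataset $X=(x_1,\dots,x_n)$ has empirical measure $\mu_X$, and $\|f\|_X=\|f\|_{\mu_X}$. The largest $\mu$-mass of a ball of radius $r$ is $\mu^*(r)$.

The kernel is $k(x-x')$, its Hilbert space is $\mathcal H$, and $k_s=k(\cdot-s)$. For a real signed measure $g$ with total variation $\|g\|$, put
$$u_g(s)=\int k_s\,dg,\qquad \hat g(\xi)=\int e^{i\xi\cdot x}\,dg(x).$$
Constants $c,C>0$ may change between lines. They may depend on the kernel, the domain, the noise distribution and the number $\kappa$ below. They never depend on $n$, $\lambda$ or the labels.

### 3.1 Kernel ridge regression

Let $K$ be the kernel matrix of $X$. The KRR solution and the effective degrees of freedom are
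$$f_{[X,y]}=\sum_i\alpha_ik_{x_i},\quad \alpha=(K+n\lambda I)^{-1}y,\qquad d_\lambda=\operatorname{Tr}\big(K(K+n\lambda I)^{-1}\big).$$
For inputs $S=(s_1,\dots,s_m)$, every function $\sum_j\alpha_jk_{s_j}$ equals $f_{[S,y_S]}$ for the labels $y_S=(K_{SS}+m\lambda I)\alpha$. When $|k|\le1$,
$$\lambda\|\alpha\|_1\le\|y_S\|_\infty\le(1+m\lambda)\|\alpha\|_1.\tag{1}$$

For $\beta>0$, let $\phi_\beta(x)=|x|^\beta\log|x|$ if $\beta$ is an even integer, and $\phi_\beta(x)=|x|^\beta$ otherwise.

**Assumption 1.**

(I) $k(x)=\int e^{i\xi\cdot x}\rho(\xi)\,d\xi$ for a probability density $\rho(\xi)\asymp(1+|\xi|)^{-d-2\nu}$, where $\nu>0$.

(II) $k(x)=E(|x|^2)+\sum_jb_j\phi_{\beta_j}(x)$, where $E$ is entire, $0<\beta_1<\beta_2<\cdots\to\infty$, and $\sum_j|b_j|R^{\beta_j}<\infty$ for every $R>0$. The kernel is *nonlocal*, meaning that some $j$ has $b_j\ne0$ and $\beta_j+d\notin2\mathbb Z$.

(III) The data lie in $\Omega\subset\mathbb R^d$, a finite union of images of $[0,1]^p$ under maps that are real-analytic near that cube, where $1\le p\le d$.

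(IV) $\mu_X^*(r)\le\kappa r^p$ at the single scale $r=\lambda^{1/(2\nu+p)}$.

**What the assumptions mean.** Item (I) makes $\mathcal H$ a Sobolev space. Item (II) says that the singular part of $k$ is not built solely from fundamental solutions of powers of the Laplacian. It also makes $k$ holomorphic on $\{z\in\mathbb C^d:\operatorname{Re}(z\cdot z)>0\}$. Item (III) allows boxes and balls, with $p=d$, and compact analytic manifolds of dimension $p$. Item (IV) excludes clumping at the scale that KRR resolves. Section 5 checks these conditions in examples.

**Connection to analytic continuation.** Our main external tool is the following estimate.

**Theorem 2 (Propagation of smallness).** *Let $W\subset\mathbb C^d$ be open and connected, $W_0\subset W$ compact, $Q\subset W\cap\mathbb R^d$ a closed cube, and $v>0$. There are $C$ and $\vartheta\in(0,1)$ such that every bounded holomorphic $F$ on $W$ and every $Z\subset Q$ of volume at least $v$ satisfy*
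$$\sup_{W_0}|F|\le C\big(\sup_W|F|\big)^{1-\vartheta}\big(\sup_Z|F|\big)^{\vartheta}.$$

The passage from $Z$ to $Q$ is in [Ves99, AE13]. The passage from $Q$ to $W_0$ is the classical two-constants theorem; see [GR20, §2.2]. We also need two elementary lemmas.

**Lemma 3.** *Fix a complex neighborhood $W$ of $\Omega$. For each $N\ge1$ there is a space $V_N$ of real functions on $\Omega$ with $\dim V_N\le CN^p$ and the following property. Every holomorphic $F$ on $W$ that is real on $\Omega$ lies within $e^{-N}\sup_W|F|$ of $V_N$ in $\|\cdot\|_\Omega$.*

*Proof.* Cut the parameter cubes in (III) into a fixed finite number of small subcubes. Make them so small that each parametrization maps the concentric polydisc of eight times the radius into $W$. On each subcube, the Taylor polynomial of degree $\lceil N\rceil$ in the parameter has error at most $\sum_{j>N}8^{-j}\sup_W|F|$. Fix one parameter value for each point of $\Omega$, and let $V_N$ consist of the resulting piecewise polynomials. ∎

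**Lemma 4.** *For small $\lambda$, the matrix $K/n$ has at least $cr^{-p}$ eigenvalues that are at least $9\lambda$. Moreover, $d_\lambda\asymp r^{-p}$.*

*Proof.* Take a grid of side $t=Tr\le1$, with $T\ge1$ a constant to be chosen. At most $C_0t^{-p}$ cells meet $\Omega$. So the cells of $\mu_X$-mass at least $t^p/(2C_0)$ carry at least half of the mass. By (IV) there are at least $c_Tr^{-p}$ of them. Keep a $3^{-d}$ fraction whose concentric triples have disjoint interiors.

Let $\psi_i$ be a rescaled copy of a fixed smooth bump, equal to one on the $i$th cell and supported in its triple. For $F=\sum_ia_i\psi_i$ we have $\|F\|_X^2\ge t^p|a|^2/(2C_0)$. For an integer $n_0\ge\nu+d/2$, item (I) and the disjoint supports give
$$\|F\|_{\mathcal H}^2\le Ct^{-d-2\nu}\int|\hat F|^2(1+t^2|\xi|^2)^{n_0}\,d\xi\le C_1t^{-2\nu}|a|^2 .$$
The ratio $\|F\|_X^2/\|F\|_{\mathcal H}^2$ is therefore at least $T^{p+2\nu}\lambda/(2C_0C_1)$, which exceeds $9\lambda$ for large $T$. The min-max principle gives the eigenvalue count, and hence $d_\lambda\ge cr^{-p}$.

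Conversely, for a suitable $N\le C/r$, Lemma 3 places $\cos(\xi\cdot x)$ and $\sin(\xi\cdot x)$ within $e^{-1/r}$ of $V_N$ whenever $|\xi|\le1/r$. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $V_N|_X$. Then
$$d_\lambda\le\dim V_N+\frac{\operatorname{Tr}((I-\Pi)K)}{n\lambda}\le Cr^{-p}+\frac{2e^{-2/r}+\int_{|\xi|>1/r}\rho}{\lambda}\le Cr^{-p}.\qquad∎$$

## 4 Main result: on distilling into noise

Let $U$ be an unbounded component of $\mathbb R^d\setminus\Omega$. A *noise distribution* is any distribution $P$ that has a density and satisfies $P(U)>0$. Examples are any nondegenerate Gaussian and the uniform distribution on any ball in $U$.

**Theorem 5 (Noise suffices).** *Under Assumption 1, the following hold for all sufficiently small $\lambda$.*

*(i) Let $S$ consist of $m\ge Cd_\lambda$ independent draws from a noise distribution. With probability at least $1-e^{-cm}$, every $y$ with $\|f_{[X,y]}\|_{\mathcal H}\le1$ admits labels $y_S$ such that*
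$$\|f_{[X,y]}-f_{[S,y_S]}\|_X^2\le\lambda,\qquad\|y_S\|_\infty\le(1+m\lambda)\exp\big(Cd_\lambda^{1/p}\big).$$
*The same event works for all datasets satisfying (III) and (IV).*

*(ii) For every $S\subset\mathbb R^d$ with fewer than $cd_\lambda$ points, some such $y$ forces squared error at least $9\lambda$ for all $y_S$.*

*(iii) Fix a compact set $B$ disjoint from $\Omega$, and let the constants depend on it. For some such $y$, every distilled set with $S\subset B$ and squared error at most $\lambda$ has $\|y_S\|_\infty\ge\exp(cd_\lambda^{1/p})$, whatever its size.*

### Proof of (i)

We argue by duality. The aim is to show that a measure which nearly annihilates every $k_{s_j}$ also nearly annihilates every Fourier feature of frequency up to $cm^{1/p}$.

The first lemma uses reflection positivity, an idea from Euclidean field theory [OS73] that is known for Riesz kernels [FL10]. Our kernels need not be reflection positive. We show that a high power of the Laplacian makes them so, up to a sign and a superexponentially small error.

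**Lemma 6.** *Fix a closed cube $Q\subset U$ and $v>0$. There is $C_*$ such that the following holds for all large integers $M$. For every $Z\subset Q$ of volume at least $v$ and every $g$ on $\Omega$ with $\|g\|\le1$,*
$$\sup_Z|u_g|\le e^{-C_*M}\quad\Longrightarrow\quad\sup_{|\xi|\le M}|\hat g(\xi)|\le e^{-M}.$$

*Proof.* In this proof write $x=(x_1,x')$ in coordinates, and let $\theta x=(-x_1,x')$. Translate so that $\Omega\subset\{x_1\ge1\}$. If $d=1$, first orient the axis so that $U$ is on the left. Then $\theta\Omega\subset U$.

Fix $\delta\in(0,1)$, to be chosen last. The threshold for "large $M$" may depend on $\delta$, but constants written $C$ do not.

*Step 1: an integral formula.* Let $\mathcal C=\{w=(\zeta,\eta)\in\mathbb R\times\mathbb R^{d-1}:\zeta>|\eta|\}$, and put
$$t(w)=\sqrt{\zeta^2-|\eta|^2},\qquad e_w(x)=e^{-\zeta x_1+i\eta\cdot x'}.$$
For $a>0$ and $x_1>0$, Riesz's formula [Rie49] reads
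$$\int_{\mathcal C}t^{2a}e_w(x)\,dw=\pi^{d/2-1}2^{2a+d-1}\Gamma(a+1)\Gamma(a+\tfrac d2)\,|x|^{-2a-d}.$$
(At $x'=0$ this is a beta integral. Lorentz invariance and analytic continuation give the general case.)

Iterating $\Delta|x|^\beta=\beta(\beta+d-2)|x|^{\beta-2}$ gives, with rising factorials,
$$\Delta^M|x|^\beta=4^M\big(-\tfrac\beta2\big)_M\big(1-\tfrac{\beta+d}2\big)_M|x|^{\beta-2M}.$$
Combine the two identities and apply Euler's reflection formula. For $M>d$ and $0<\beta\le M$ we obtain
$$\Delta^M\phi_\beta(x)=\gamma_\beta\int_{\mathcal C}t^{2M-\beta-d}e_w(x)\,dw,\tag{2}$$
$$\gamma_\beta=-2^{\beta+1}\pi^{-1-d/2}\,\Gamma\big(1+\tfrac\beta2\big)\Gamma\big(\tfrac{\beta+d}2\big)\,\sigma_\beta\sin\tfrac{\pi(\beta+d)}2 .$$
Here $\sigma_\beta=\sin(\pi\beta/2)$ if $\beta$ is not an even integer. For even $\beta$, differentiating the identity for $|x|^\beta$ with respect to $\beta$ gives (2) with $\sigma_\beta=\frac\pi2\cos(\pi\beta/2)$.

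Thus $\gamma_\beta$ does not depend on $M$, and it vanishes exactly when $\beta+d\in2\mathbb Z$. By Stirling's formula, $|\gamma_\beta|\le C^{1+\beta}(1+\beta)^\beta$.

*Step 2: the density has essentially one sign.* Define
$$\omega_M(t)=\sum_{\beta_j\le M}b_j\gamma_{\beta_j}t^{2M-\beta_j-d}.$$
Since $k$ is nonlocal, there is a least exponent $\beta_*$ whose coefficient $b_*=b_j\gamma_{\beta_j}$ is nonzero. Let $\varsigma$ be the sign of $b_*$. We claim that
$$\sum_{\beta_*<\beta_j\le M}|b_j\gamma_{\beta_j}|(\delta M)^{\beta_*-\beta_j}\longrightarrow0\qquad(M\to\infty).$$
Each term tends to zero. Because $1+\beta_j\le2M$, each term is also bounded by $|b_j|C^{1+\beta_j}(1+\beta_j)^{\beta_*}(2/\delta)^{\beta_j}$, which is summable by (II). Dominated convergence proves the claim.

All powers of $t$ in $\omega_M$ are positive. So for large $M$,
$$\varsigma\,\omega_M(t)\ge\tfrac12|b_*|\,t^{2M-\beta_*-d}\ \ (t\ge\delta M),\qquad|\omega_M(t)|\le(\delta M)^{2M}\ \ (t\le\delta M).\tag{3}$$

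*Step 3: the remainder.* If $F$ is holomorphic on the polydisc of radius $\varrho$ about $x$, Cauchy's estimates give
$$|\Delta^MF(x)|\le d^M(2M)!\,\varrho^{-2M}\sup|F|\le(2\sqrt d\,M/\varrho)^{2M}\sup|F|.\tag{4}$$
Let $R_M=E(|x|^2)+\sum_{\beta_j>M}b_j\phi_{\beta_j}$. We bound $\Delta^MR_M$ on the compact set $\Omega-\theta\Omega\subset\{x_1\ge2\}$.

Apply (4) to the entire part with $\varrho=4\sqrt d/\delta$. Apply it to the tail with a fixed small $\varrho$. On those polydiscs the tail is at most $C\sum_{\beta_j>M}|b_j|R^{\beta_j}$ for a fixed $R$. By (II), this decays faster than every exponential in $M$. Hence, for large $M$,
$$|\Delta^MR_M|\le(\delta M)^{2M}\quad\text{on }\Omega-\theta\Omega.\tag{5}$$

*Step 4: pairing with the mirror image.* The function $G(w)=\int e_w\,dg$ is entire, and $|G(w)|\le e^{-\zeta}$ on $\mathcal C$. For real $w$ we have $e_w(x-\theta z)=e_w(x)\overline{e_w(z)}$. So (2) gives
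$$J:=\int(\Delta^Mu_g)(\theta z)\,dg(z)=\int_{\mathcal C}\omega_M(t)|G|^2\,dw+\iint\Delta^MR_M(x-\theta z)\,dg(x)\,dg(z).$$
Fix a unit cube $Q_0\subset\mathcal C$ on which $t\ge2$. By (3), $\varsigma\omega_M\ge M^{2M}$ on $MQ_0$ for large $M$. Using (3), (5) and $\int_{\mathcal C}e^{-2\zeta}dw<\infty$, we get
$$\int_{MQ_0}|G|^2\le M^{-2M}|J|+C\delta^{2M}.\tag{6}$$

*Step 5: two continuations.* Choose a compact connected subset of $U$ containing $Q\cup\theta\Omega$. On a thin complex neighborhood of it, $u_g$ is holomorphic and bounded by $C$. By Theorem 2, $|u_g|\le Ce^{-\vartheta C_*M}$ on polydiscs of a fixed radius about $\theta\Omega$. By (4), we have $|J|\le(\delta M)^{2M}$ once $C_*$ is large enough in terms of $\delta$.

Now (6) and Markov's inequality give $|G(Mw)|\le C\delta^M$ on half of $Q_0$. Also $|G(Mw)|\le e^{CM}$ on a fixed complex ball containing $Q_0$ and the closed unit ball. A second application of Theorem 2 gives
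$$|G(Mw)|\le Ce^{CM}\delta^{\vartheta'M}\qquad(w\in\mathbb C^d,\ |w|\le1),$$
with $\vartheta'$ independent of $\delta$. Choose $\delta$ so small that the right side is at most $e^{-M}$. Since $\hat g(\xi)=G(-i\xi_1,\xi')$, the lemma follows. ∎

Next we pass from finitely many random points to a set of positive volume. We use a sample compression argument in the style of [LW86]. This avoids a logarithmic factor and makes the count depend on $p$ instead of $d$.

**Lemma 7.** *There are a closed cube $Q\subset U$ and $v>0$ with the following property. If $N\ge1$ and $m\ge CN^p$, then with probability at least $1-e^{-cm}$ some $Z\subset Q$ of volume at least $v$ satisfies*
$$\sup_Z|u_g|\le CN^p\Big(\max_j|u_g(s_j)|+e^{-N}\Big)\qquad\text{for all $g$ on $\Omega$ with }\|g\|\le1.$$

*Proof.* Choose $Q\subset U$ with $q=P(Q)>0$. The functions $k_s$, $s\in Q$, are holomorphic and uniformly bounded near $\Omega$. Lemma 3 provides $\tilde k_s\in V_N$ with $\|k_s-\tilde k_s\|_\Omega\le\varepsilon:=Ce^{-N}$. Put $D=\dim V_N$. For each index set $I$ of size at most $D$, define the closed set
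$$Z_I=\Big\{s\in Q:\ \Big\|k_s-\sum_{j\in I}a_jk_{s_j}\Big\|_\Omega\le(D+1)\varepsilon\ \text{ for some }a\in[-1,1]^I\Big\}.$$
Among the $\tilde k_{s_j}$ with $s_j\in Q$, choose a basis of their span with the largest absolute determinant. By Cramer's rule, all the others have coordinates in $[-1,1]$. So some $Z_I$ contains every sample that falls in $Q$.

For a fixed $I$, condition on the samples it indexes. If $P(Q\setminus Z_I)>q/2$, the other samples all avoid $Q\setminus Z_I$ with probability at most $(1-q/2)^{m-D}$. There are at most $(em/D)^D$ index sets. The union bound is therefore at most $e^{-cm}$ when $D/m$ is below a small constant.

Outside this event, the chosen $Z_I$ has $P(Z_I)\ge q/2$. By absolute continuity, its volume is at least some fixed $v>0$. Integrating its defining inequality against $g$ proves the lemma. ∎

We now construct the labels. Take a large integer $M$, let $N=(C_*+1)M$, and suppose $m\ge CM^p$. On the event of Lemma 7, every $g$ with $\|g\|\le1$ satisfies
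$$\sup_{|\xi|\le M}|\hat g(\xi)|\le e^{-M}+e^N\max_j|u_g(s_j)|.\tag{7}$$
Indeed, if the maximum exceeds $e^{-N}$, the right side exceeds one. Otherwise Lemma 7 verifies the hypothesis of Lemma 6.

Every $f$ in the unit ball of $\mathcal H$ has the form $f(x)=\int e^{i\xi\cdot x}h(\xi)\rho(\xi)\,d\xi$ with $\int|h|^2\rho\le1$. Split it into real functions $f_{\rm lo}+f_{\rm hi}$ at $|\xi|=M$. Since $\int|h|\rho\le1$, the right side of (7) also bounds $\int f_{\rm lo}\,dg$.

The compact convex set $\{\sum_j\alpha_jk_{s_j}:\|\alpha\|_1\le e^N\}\subset C(\Omega)$ has support function $g\mapsto e^N\max_j|u_g(s_j)|$. By the Hahn–Banach theorem, it contains a function $f_S$ with $\|f_{\rm lo}-f_S\|_\Omega\le e^{-M}$.

It remains to bound $f_{\rm hi}$. Let $\mu$ be any probability measure on $\Omega$. Then $\|f_{\rm hi}\|_\mu^2$ is at most the operator norm, on $L^2(\mu)$, of the kernel with spectral density $\rho\mathbf 1_{|\xi|>M}$. By (I), this density is at most
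$$C\sum_{j\ge0}(2^jM)^{-2\nu}\,\mathcal N(\xi;0,4^jM^2I).$$
The $j$th Gaussian density corresponds to the kernel $\exp(-4^jM^2|x-x'|^2/2)$. By Schur's test, that kernel has operator norm at most $C\mu^*(1/M)$. Summing over $j$ gives
$$\|f-f_S\|_\mu^2\le CM^{-2\nu}\mu^*(1/M)+2e^{-2M}.\tag{8}$$

Take $f=f_{[X,y]}$, $\mu=\mu_X$ and $M=\lceil A/r\rceil$ for a large constant $A$. By (IV), the right side of (8) is at most $CA^{-2\nu}\kappa\lambda+2e^{-2/r}$, which is at most $\lambda$ for small $\lambda$. Lemma 4 gives $M^p\asymp d_\lambda$. Finally, (1) converts the coefficients of $f_S$ into labels of the stated size. ∎

### Proof of (ii) and (iii)

By Lemma 4, the span of the $k_{x_i}$ has a subspace of dimension at least $cr^{-p}$ on which $\|f\|_X\ge3\sqrt\lambda\,\|f\|_{\mathcal H}$. Each of its elements is $f_{[X,y]}$ for some $y$.

Given a function space $V$ of smaller dimension, this subspace contains an $f$ with $\|f\|_{\mathcal H}=1$ that is orthogonal to $V$ in $L^2(\mu_X)$. Its distance from $V$ is at least $3\sqrt\lambda$. Taking $V=\operatorname{span}\{k_s:s\in S\}$ proves (ii).

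For (iii), take $V=V_N$ with $N=c'/r$ and $c'$ small. By Lemma 3 and (1), every $f_{[S,y_S]}$ with $S\subset B$ lies within $Ce^{-N}\|y_S\|_\infty/\lambda$ of $V_N$. If it also lies within $\sqrt\lambda$ of $f$, then
$$\|y_S\|_\infty\ge c\lambda^{3/2}e^N\ge e^{N/2}$$
for small $\lambda$. Since $N\asymp d_\lambda^{1/p}$, this proves (iii). ∎

**Remark 8.** Let $\mathcal L_\lambda$ be the training loss of full KRR. The distilled set in (i) has training loss at most $2\mathcal L_\lambda+2\lambda$. The function $f_S$ in (8) does not depend on $\mu$. So the same labels also give $\|f_{[X,y]}-f_{[S,y_S]}\|_\mu^2\le\lambda$ for every test distribution $\mu$ on $\Omega$ that satisfies (IV).

We now show that nonlocality cannot be dropped.

**Theorem 9 (Noise fails for local kernels).** *Let $\rho(\xi)\propto(1+\ell^2|\xi|^2)^{-\tau}$, where $\tau=\nu+d/2$ is an integer. Let $\mu$ be uniform on $\Omega=[0,1]^d$. There are $c_0>0$ and $f_0$ with $\|f_0\|_{\mathcal H}\le1$ such that every set $S$ of $m$ points outside $\Omega$ satisfies the following.*

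*(i) For every $\lambda$ and every $y_S$, we have $\|f_0-f_{[S,y_S]}\|_\mu^2\ge2c_0$.*

*(ii) Let $X$ be $n$ independent draws from $\mu$, independent of $S$. Suppose $\lambda\ge1/n$ and $m\le cn/\log^dn$. With probability tending to one as $n\to\infty$, uniformly in $S$, all labels with $\|y_S\|_\infty\le e^n$ give $\|f_0-f_{[S,y_S]}\|_X^2\ge c_0$.*

For comparison, full KRR with labels $y_i=f_0(x_i)$ has norm at most one and training loss at most $\lambda$. This follows by evaluating its objective at $f_0$.

**Proof of (i).** The differential operator $L=(1-\ell^2\Delta)^\tau$ annihilates $k$ away from the origin. So $u=f_{[S,y_S]}$ satisfies $Lu=0$ on $\Omega$.

Let $\Omega_0=[\frac14,\frac34]^d$. Take $f_0=L\psi$ for a nonzero smooth $\psi$ supported inside $\Omega_0$, scaled so that $\|f_0\|_{\mathcal H}=1$. Integration by parts gives $\int f_0u=0$. Hence
$$\int_{\Omega_0}(f_0-u)^2\ge\int f_0^2=:2c_0.\tag{9}$$

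**Proof of (ii).** We must exclude solutions that fit the sample while being huge between sample points. Let $J=\lceil A\log n\rceil$ for a large constant $A$, and divide $\Omega$ into cells of side $t=1/(8J)$. If $c$ is small in terms of $A$, then $nt^d\ge C(m+\log n)$ for large $n$.

The sets $\{|u|>b\}$, for $u$ in the span of the $k_{s_j}$ and $b>0$, have VC dimension $O(m)$. By Chernoff's bound and the Vapnik–Chervonenkis theorem, two things hold with probability tending to one:

- Every cell contains at least $nt^d/2$ samples.
- Within every cell, the sample frequency of each such set is within $1/4$ of its relative volume.

Suppose that $\|f_0-u\|_X^2<c_0$. Since $|f_0|\le1$, we have $\|u\|_X\le2$. Put $b=6t^{-d/2}$. At most $nt^d/9$ samples have $|u|>b$. So $|u|\le b$ on at least half the volume of every cell.

Consider a cell $I$ with center $x_I$ whose triple $3I$ lies in $\Omega$. The function
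$$(x,z)\mapsto u(x_I+tx)\cos(tz/\ell)$$
is annihilated by $\Delta^\tau$ on $(-\frac32,\frac32)^{d+1}$. By interior analyticity for this fixed elliptic operator, it extends holomorphically to a fixed neighborhood of the central unit cube, with bound $C\sup_{3I}|u|$. Theorem 2 therefore gives
$$\sup_I|u|\le\big(\sup_{3I}|u|\big)^{1-\vartheta}(Cb)^\vartheta,$$
with $C\ge1$ and $\vartheta$ independent of $t$.

By (1), $\|u\|_\Omega\le ne^n$. Iterating the last inequality inward through $J$ layers of cells gives
$$\sup_{[1/8,\,7/8]^d}|u|\le Cb\,(ne^n)^{(1-\vartheta)^J}\le2Cb$$
when $A$ is large. By interior gradient estimates, the supremum and Lipschitz constant of $(f_0-u)^2$ on $\Omega_0$ are both $O(\log^dn)$.

With probability tending to one, the empirical and true integrals over $\Omega_0$ of all $1$-bounded, $1$-Lipschitz functions differ by $O(n^{-c'})$ for some $c'>0$. To see this, partition $\Omega_0$ into about $\sqrt n$ equal cubes. The expected total discrepancy of their masses is $O(n^{-1/4})$, and their diameters are $O(n^{-1/(2d)})$.

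Now (9) gives $\|f_0-u\|_X^2\ge2c_0-o(1)$, a contradiction. ∎

## 5 Case Study

We apply the theorems to standard kernels. This section is analytic, and we report no numerical experiments.

### 5.1 Matérn kernels

Here $k(x)\propto(|x|/\ell)^\nu K_\nu(|x|/\ell)$, and (I) holds. The Bessel series has the form in (II), with exponents $2\nu,2\nu+2,\dots$ and a nonzero first coefficient. So the kernel is nonlocal exactly when $\nu+d/2$ is not an integer. Theorems 5 and 9 together cover the whole family.

### 5.2 Powered exponential kernels

Let $k(x)=\exp(-|x/\ell|^a)$ with $0<a<2$. Its spectral density is an isotropic stable density, so (I) holds with $\nu=a/2$ [BG60]. The exponential series has the form in (II), with the even powers placed in $E$. The exponent $a$ makes the kernel nonlocal unless $a=1$ and $d$ is odd. That case falls under Theorem 9. The Laplace kernel in odd dimension is thus the only exception in this family.

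The exception can be removed by appending one zero coordinate to the data and drawing the noise in $\mathbb R^{d+1}$. The kernel matrix, $p$ and $d_\lambda$ are unchanged, but the kernel becomes nonlocal. The same padding works for every exceptional Matérn kernel.

### 5.3 Uniform data

Take $n$ uniform points in $[0,1]^d$, the Laplace kernel, and $\lambda=n^{-1/2}$, the scaling considered in [MTL+23]. Since $nr^d\ge\sqrt n$, Chernoff's bound gives (IV) with high probability. Draw the distilled inputs from any ball disjoint from the cube.

| Dimension | $d_\lambda$ | Inputs for squared error $\lambda$ on the training data | Worst-case test error against full KRR |
|---|---|---|---|
| even | $\Theta(n^{d/(2d+2)})$ | $\Theta(n^{d/(2d+2)})$ | at most $\lambda$ |
| odd | $\Theta(n^{d/(2d+2)})$ | $\Omega(n/\log^dn)$, for labels up to $e^n$ | bounded below at every size |

## 6 Conclusion

For nonlocal kernels, the inputs of a distilled set need not resemble the data. Noise points achieve the same order of size as the best inputs chosen with knowledge of the data but not of the labels. For local Matérn kernels, inputs outside a full-dimensional domain fail. So the arbitrary choice of inputs in [MTL+23] is not valid in general, but a random choice works for most Matérn and powered exponential kernels, with a better size bound.

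The results have limits. We have not tracked how the constants depend on the dimension or on the distance between noise and data, and they may be very large. The labels are necessarily exponentially large, so the construction needs high precision. The classification is complete only for the two families in Section 5, and we leave neural tangent kernels open.
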